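\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Exponential Size Lower Bounds for Monotone Convex Neural Network Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotonicity and convexity are shape constraints that are often built into learned models. This paper studies how large a classifier must be to obey both. An explicit task on $d$ Boolean features is given on which every monotone input convex neural network with at most $2^{cd^{1/13}}$ neurons has error at least $1/2-o(1)$, for a constant $c>0$. Nothing is assumed about the depth, the precision of the weights, the margin, or the choice of convex activations. The bound also holds for monotone classifiers defined by linear, second-order cone, or exponential cone programs. The linear case settles a problem of de Oliveira Oliveira and Pudl\'ak and of Hrube\v{s}, who asked for an explicit superpolynomial bound. The proof uses a Forster transform to remove all dependence on numerical scale. Finally, polynomial-size networks that obey either constraint alone are shown to solve the same task without error.
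\end{abstract}

\section{Introduction}

Prior knowledge about a learning problem often concerns the shape of the predictor. A risk score should not fall when a risk factor is added, and a price may be known to be convex in its arguments. Models that are both monotone and convex, or monotone and concave, have been designed for such problems \cite{dugas,gupta}. Convexity is usually enforced through an input convex neural network \cite{amos}, or by defining the score as the optimal value of a convex program whose coefficients are trained \cite{agrawal}. On Boolean features, such models can represent every monotone labeling rule. It is therefore natural to ask whether a monotone rule that is easy to compute always has a small model of this kind.

Two groups of lower bounds bear on this question. The first treats networks in which every weight is nonnegative, and rests on monotone circuit complexity \cite{pudlak,mikulincer}. It does not cover models that are monotone only as functions, and monotone linear programs can be exponentially smaller than monotone Boolean circuits \cite{op}. The second group rests on extended formulations. Hertrich and Loho \cite{hertrich} use these to bound the size of input convex networks that compute or approximate the value of an optimization problem. Strong bounds for a prescribed approximation gap are known for linear programs \cite{clrs,kmr} and, more recently, for semidefinite programs \cite{bounded}. A classifier, however, only has to get the sign of its score right, and its margin may be arbitrarily small. Sheshadri \cite{sheshadri} obtains lower bounds for monotone circuits of linear programs when the bit length of the coefficients counts toward the size. With unrestricted real coefficients, no explicit superpolynomial bound has been known even for a single linear program. Finding one was posed by de Oliveira Oliveira and Pudl\'ak \cite[Open Problem 1]{op} and, under the name monotone separation complexity, by Hrube\v{s} \cite[Open Problem 3]{hrubes}. See \cite{part} for a recent account.

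In this work, we prove a bound of $2^{\Omega(d^{1/13})}$ for a labeling rule computable in polynomial time. It holds on average, and it allows arbitrary low-dimensional convex constraints in place of linear inequalities. The task is the parity satisfiability problem used for monotone circuits in \cite{gkrs}. The proof draws on the pseudo-distributions of \cite{grigoriev,schoenebeck}, the Fourier-analytic approach of \cite{clrs,kmr}, and the rank method for span programs \cite{razborov,rprc}. The new step is to apply Forster's transform \cite{forster} to the classifier's variables and all their restrictions at once. This yields a decomposition with no additive error, which is stable enough for a projection to enforce the required equalities exactly. Section II defines the models. Section III proves the lower bound, Section IV gives small networks for the same task under each single constraint, and Section V concludes.

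\section{Preliminaries}

An input convex neural network with $N$ neurons and input $\bu\in[0,1]^d$ is given by
\begin{align}\label{eq:icnn}
\begin{cases}
h_j=\sigma_j\big(\ell_j(\bu)+\sum_{i<j}\alpha_{ji}h_i\big),~j=1,\ldots,N\\
\Phi(\bu)=\ell_0(\bu)+\sum_{j}\alpha_{0j}h_j
\end{cases}
\end{align}
where all $\alpha_{ji}\ge0$, the $\ell_j$ are affine functions with coefficients of any sign, and each $\sigma_j:\R\to\R$ is convex and nondecreasing, e.g., ReLU or softplus. The network predicts label $0$ if $\Phi(\bu)\le0$ and label $1$ otherwise. We work with a more general model.

\begin{definition}\label{def:classifier}
A \emph{convex classifier} of size $R$ and arity $k$ predicts $0$ on a set
\begin{multline}\label{eq:lift}
\mathcal N=\{\bu\in[0,1]^d \mid \exists\,\bh:~A_0(\bu,\bh)=0,\\
A_r(\bu,\bh)\in\mathcal C_r,~r=1,\ldots,R\}
\end{multline}
and predicts $1$ elsewhere. Here $\bh$ is a real vector of any dimension, $A_0,\ldots,A_R$ are affine maps, and $\mathcal C_1,\ldots,\mathcal C_R$ are arbitrary convex subsets of $\R^k$. The classifier is \emph{monotone} if $\bu\in\mathcal N$ and $0\le\bu'\le\bu$ imply $\bu'\in\mathcal N$.
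\end{definition}

\begin{remark}\label{rem:models}
Network (\ref{eq:icnn}) is a convex classifier of size $N+1$ and arity $2$. To see this, relax each equation for $h_j$ to $h_j\ge\sigma_j(\cdot)$ and require $\ell_0(\bu)+\sum_j\alpha_{0j}h_j\le0$. By induction on $j$, any solution $\bh$ dominates the true activations, so a solution exists exactly when $\Phi(\bu)\le0$. We call the network monotone if this classifier is, which holds whenever $\Phi$ is nondecreasing on $[0,1]^d$. Linear programs with $R$ inequalities have $k=1$. Exponential cone and second-order cone programs have $k=3$, since a bound on the norm of $n$ variables is a chain of at most $n$ three-dimensional constraints.
\end{remark}

For functions on a cube $\{\pm1\}^I$, expectations and norms refer to the uniform distribution. We write $\chi_B(y)=\prod_{i\in B}y_i$ and $\hat g(B)=\E[g\chi_B]$. Two standard facts are used. The first is hypercontractivity \cite[Theorem 9.21]{odonnell}: if $g$ has degree at most $j$ and $p\ge2$, then $\|g\|_p\le(p-1)^{j/2}\|g\|_2$. It implies that, whenever $\|g\|_\infty\le K\|g\|_1$ with $K\ge e^2$,
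\begin{align}\label{eq:level}
\sum_{|B|=j}\hat g(B)^2\le e^2(\ln K)^j\|g\|_1^2 .
\end{align}
Indeed, let $g_j$ be the degree-$j$ part of $g$, let $p=\ln K$, and let $1/p+1/p'=1$. Then $\|g_j\|_2^2=\E[gg_j]\le\|g\|_{p'}\,p^{j/2}\|g_j\|_2$ and $\|g\|_{p'}\le K^{1/p}\|g\|_1=e\|g\|_1$.

The second is Auerbach's lemma \cite[Proposition 1.c.3]{lt}: every finite-dimensional normed space has a basis of unit vectors $g_i$ such that each $g=\sum_ia_ig_i$ satisfies $\max_i|a_i|\le\|g\|$.

\section{Size Lower Bound}

To defeat a small classifier, we combine examples of label $0$ with signed weights. The combination will still satisfy every constraint in (\ref{eq:lift}), yet it will dominate an example of label $1$. Since there is no margin, both properties must hold exactly.

The task is constructed as follows. Fix an explicit family of $3$-regular expander graphs \cite{morgenstern}. Thus there is a constant $\gamma>0$ such that each graph $G=(V,E)$ in the family has $|\partial A|\ge\gamma|A|$ whenever $|A|\le|V|/2$, where $\partial A$ is the set of edges leaving $A\subseteq V$. Write $E=[t]$, fix signs $b_v$ with $\prod_{v\in V}b_v=-1$, and set
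\begin{align}
m=t^4,\quad w=\lfloor\gamma|V|/32\rfloor,\quad d=|V|m^3=\tfrac23t^{13}.
\end{align}
Then $w=\Theta(d^{1/13})$, and $w\le t/16$ because $\gamma\le3$.

Let $Y=\{\pm1\}^{[t]\times[m]}$. For each vertex $v$, with incident edges $e_1,e_2,e_3$, and each $(i_1,i_2,i_3)\in[m]^3$, there is one feature. It stands for the equation
\begin{align}\label{eq:parity}
y_{e_1,i_1}\,y_{e_2,i_2}\,y_{e_3,i_3}=b_v
\end{align}
in the unknown $y\in Y$. An input $\bu\in\{0,1\}^d$ marks a set of these equations. Its label $f(\bu)$ is $1$ if they have no common solution, and $0$ otherwise. The rule $f$ is monotone, and Gaussian elimination computes it in polynomial time.

For $y\in Y$, let $\bu^-(y)$ mark all equations that $y$ satisfies. Its label is $0$. For $x\in[m]^t$, let $\bu^+(x)$ mark, for each $v$, the equation with $(i_1,i_2,i_3)=(x_{e_1},x_{e_2},x_{e_3})$. In terms of $z=y_x:=(y_{e,x_e})_{e\in[t]}$, these equations read
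\begin{align}\label{eq:tseitin}
\chi_{\partial\{v\}}(z)=b_v,\quad v\in V .
\end{align}
Their product is $1=-1$, so the label of $\bu^+(x)$ is $1$. The data distribution $\mathcal D$ outputs $\bu^-(y)$ or $\bu^+(x)$ with probability $1/2$ each, where $y$ and $x$ are uniform. Put
\begin{align}
\delta=2^{18}k^2(\ln t)/t .
\end{align}

\begin{theorem}\label{thm:main}
For all sufficiently large $t$ and all $k\ge1$, every monotone convex classifier of arity $k$ and size at most $2^{w-1}$ has error at least $(1-\delta)/2$ on $\mathcal D$. In particular, a monotone input convex neural network with error at most $0.49$ has $2^{\Omega(d^{1/13})}$ neurons.
\end{theorem}

The signed weights are supplied by the next theorem, in which the maps $\psi_r$ are arbitrary.

\begin{theorem}\label{thm:signed}
Let $t$ be sufficiently large, let $Y_0\subseteq Y$ satisfy $|Y_0|\ge2^{-t}|Y|$, and let $\psi_1,\ldots,\psi_R:Y_0\to\R^k$ with $1\le R\le2^w$. For all but at most a $\delta$ fraction of $x\in[m]^t$, there is $\lambda:Y_0\to\R$ with $\sum_y\lambda(y)=1$ such that
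\begin{align}
\textstyle\sum_y\lambda(y)\psi_r(y)&\in\conv\psi_r(Y_0)&&\text{for all }r,\label{eq:hull}\\
\textstyle\sum_y\lambda(y)u^-_c(y)&=1&&\text{if }u^+_c(x)=1.\label{eq:exact}
\end{align}
\end{theorem}

We prepare two lemmas. The first concerns the pseudo-density of \cite{grigoriev,schoenebeck} for the system (\ref{eq:tseitin}). Let $\mathcal A$ consist of the sets $A\subseteq V$ with $|A|\le|V|/2$ and $|\partial A|\le8w$. Define
\begin{align}
D(z)=\sum_{A\in\mathcal A}b_A\chi_{\partial A}(z),\qquad b_A=\prod_{v\in A}b_v ,
\end{align}
so that $\|D\|_\infty\le2^t$. A partial assignment $\rho$ of $z$ fixes $|\rho|$ coordinates and has indicator function $\one_\rho$. For a set $S$ of coordinates that $\rho$ leaves free, let $D_\rho(S)=\E[D\chi_S\mid\rho]$. Call $\rho$ \emph{live} if $D_\rho(\emptyset)\ge1$ and \emph{dead} if $D_\rho(\emptyset)=0$.

\begin{lemma}\label{lem:density}
Let $w\ge3$ and $|\rho|\le w$.
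\begin{enumerate}
\item[(a)] $\rho$ is live or dead. The empty assignment is live. An assignment to the three edges at $v$ that violates the equation of $v$ is dead.
\item[(b)] If $\rho$ is live, then $|D_\rho(S)|\le2^{|S|}D_\rho(\emptyset)$ for all $S$.
\item[(c)] If $\rho$ is dead, then $\one_\rho D\chi_{[t]}$ has degree at most $t-7w$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By expansion, each $A\in\mathcal A$ has $|A|\le|V|/4$. For $A,A'\in\mathcal A$, the symmetric difference $A\triangle A'$ therefore has size at most $|V|/2$, and its boundary is $\partial A\triangle\partial A'$. This has two consequences. Distinct members of $\mathcal A$ have distinct boundaries, so all Fourier coefficients of $D$ lie in $\{0,\pm1\}$. Also, for $I\subseteq[t]$ with $|I|\le8w$, the family $\mathcal A_I=\{A\in\mathcal A\mid\partial A\subseteq I\}$ is a group under $\triangle$. For fixed $z$, the map $A\mapsto b_A\chi_{\partial A}(z)$ is a character of this group. Hence
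\begin{align}\label{eq:local}
\E[D\mid z_I]=\sum_{A\in\mathcal A_I}b_A\chi_{\partial A}(z)\in\{0,|\mathcal A_I|\}.
\end{align}
Part (a) follows, since $\mathcal A_\emptyset=\{\emptyset\}$ and a violated equation makes the character equal to $-1$ at $\{v\}$.

Next, let $S\subseteq[t]$ be any set with $|S|\le7w$, and let $I$ be its union with the coordinates fixed by $\rho$. Since (\ref{eq:local}) is nonnegative,
\begin{align}\label{eq:dominate}
|\E[\one_\rho D\chi_S]|\le\E[\one_\rho D].
\end{align}
This gives (b) for $|S|\le7w$. For larger $S$, note that $D_\rho(S)$ is a signed sum of $2^{|\rho|}$ Fourier coefficients of $D$, so $|D_\rho(S)|\le2^w\le2^{|S|}D_\rho(\emptyset)$. If $\rho$ is dead, (\ref{eq:dominate}) shows that all Fourier coefficients of $\one_\rho D$ of degree at most $7w$ vanish. Multiplication by $\chi_{[t]}$ replaces each $S$ by its complement, which gives (c).
\end{IEEEproof}

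The second lemma is a form of Forster's transform \cite{forster}. Passing to a dense subspace, as in \cite{hklm,dkt}, removes the need for general position. A proof is included for completeness.

\begin{lemma}\label{lem:forster}
Let $\mathcal U$ be an $n$-dimensional space of real functions on a finite nonempty set $Y_0$, with $1\in\mathcal U$. There is $\omega:Y_0\to[0,\infty)$, not identically zero, such that every $\varphi\in\mathcal U$ satisfies
\begin{align}
\max_{y\in Y_0}\,(\omega\varphi)(y)^2\le\frac{2n}{|Y_0|}\sum_{y\in Y_0}(\omega\varphi)(y)^2 .
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\xi_y\in\R^n$ list the values at $y$ of a basis of $\mathcal U$. It is nonzero because $1\in\mathcal U$. Choose a nonzero subspace $H$ that maximizes $|\{y\mid\xi_y\in H\}|/\dim H$. Put $Y'=\{y\mid\xi_y\in H\}$ and identify $H$ with $\R^s$. Then $|Y'|\ge s|Y_0|/n$, and any $j$-dimensional subspace of $H$ contains $\xi_y$ for at most a $j/s$ fraction of $y\in Y'$. For positive definite $P\in\R^{s\times s}$, define
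\begin{align*}
\Psi(P)=\E_{y\in Y'}\ln(\xi_y^\top P\xi_y)-\tfrac1s\ln\det P .
\end{align*}

First, $\Psi$ is bounded below. By compactness there is $\eta>0$ such that, whenever $j$ of the vectors $\xi_y$ are linearly independent, no $(j-1)$-dimensional subspace is at distance less than $\eta$ from all of them. Let $\mu_1\ge\cdots\ge\mu_s$ be the eigenvalues of $P$, and let $H_j$ be spanned by the last $s-j$ vectors of a corresponding orthonormal eigenbasis. The vectors $\xi_y$, $y\in Y'$, at distance less than $\eta$ from $H_j$ span at most $s-j$ dimensions. So for each $j$, at least a $j/s$ fraction of $Y'$ has $\xi_y^\top P\xi_y\ge\eta^2\mu_j$. Sorting these values gives
\begin{align*}
\E_{y\in Y'}\ln(\xi_y^\top P\xi_y)\ge\frac1s\sum_{j=1}^s\ln(\eta^2\mu_j),
\end{align*}
that is, $\Psi(P)\ge\ln\eta^2$.

Now choose $P$ with $\Psi(P)\le\inf\Psi+0.1/s$. Set $\omega(y)=(\xi_y^\top P\xi_y)^{-1/2}$ on $Y'$ and $\omega=0$ elsewhere. On $Y'$, any $\varphi\in\mathcal U$ has the form $a^\top\xi_y$ with $a\in\R^s$. The case $a=0$ is trivial, so scale $\varphi$ to have $a^\top P^{-1}a=1$. Then $|\omega\varphi|\le1$ by the Cauchy--Schwarz inequality. Since $\det(P+aa^\top)=2\det P$,
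\begin{align*}
-\frac{0.1}{s}\le\Psi(P+aa^\top)-\Psi(P)\le\E_{y\in Y'}(\omega\varphi)^2-\frac{\ln2}{s}.
\end{align*}
The mean of $(\omega\varphi)^2$ is thus at least $1/(2s)$ on $Y'$, and at least $1/(2n)$ on $Y_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:signed}]
We may assume $\delta<1$, which gives $k+1\le t$ and $2R(k+1)\le4^t$. Take $t$ large enough that $w\ge3$ and $m^w\ge16^t$.

A \emph{pointer set} is a subset of $[t]\times[m]$ with at most one element in each row $\{e\}\times[m]$. We identify $x$ with the pointer set $\{(e,x_e)\mid e\in[t]\}$. A \emph{restriction} $\rho$ fixes the coordinates of $y$ in some pointer set. If this set is contained in $x$, we say that $\rho$ \emph{lies in} $x$, and we also regard $\rho$ as a partial assignment of $z=y_x$. Let $\mathcal E_r$ be the span of $1$ and the $k$ coordinates of $\psi_r$.

\emph{Step 1: Rescaling.} Let $\mathcal U$ be spanned by the functions $\varphi\one_\rho$ on $Y_0$, over all $r$, all $\varphi\in\mathcal E_r$, and all restrictions with $|\rho|\le w$. There are at most $4^tm^w$ such restrictions, so $2\dim\mathcal U\le16^tm^w$. Take $\omega$ from Lemma \ref{lem:forster} and extend each $g\in\omega\mathcal U$ by zero to $Y$. With $K=32^tm^w$, the density of $Y_0$ gives $\|g\|_\infty^2\le K\|g\|_2^2$. Combining this with $\|g\|_2^2\le\|g\|_\infty\|g\|_1$ yields
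\begin{align}\label{eq:flat}
\|g\|_\infty\le K\|g\|_1,\quad\|g\|_2\le\sqrt K\|g\|_1
\end{align}
for all $g\in\omega\mathcal U$. Note that $\ln K\le8t\ln t$, and that $\omega$ does not depend on $x$.

\emph{Step 2: Decision trees.} Let $\theta=1/(8t)$ and $|\rho|\le w$. A nonempty pointer set $B$ that avoids the rows used by $\rho$ is \emph{heavy} for $(r,\rho)$ if
\begin{align*}
|\hat g(B)|>\theta^{|B|}\|g\|_1\quad\text{for some }g\in\omega\one_\rho\mathcal E_r .
\end{align*}
This notion does not depend on $x$ either. To count heavy sets, take an Auerbach basis $(g_i)$ of $\omega\one_\rho\mathcal E_r$ for the norm $\|\cdot\|_1$. It has at most $k+1$ elements. A heavy set of size $j$ has $\sum_i|\hat g_i(B)|>\theta^j$, and hence $\sum_i\hat g_i(B)^2>\theta^{2j}/(k+1)$. By (\ref{eq:level}) and (\ref{eq:flat}), the number of heavy sets of size $j$ is at most $e^2(k+1)^2(\theta^{-2}\ln K)^j\le L^j$, where
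\begin{align*}
L=e^2(k+1)^2\theta^{-2}\ln K .
\end{align*}
Put $\beta=4L/m$. Substituting the parameters gives $\beta\le\delta/4$.

Given $x$ and $r$, grow a tree of restrictions from the empty one. At a node $\rho$ with $|\rho|>w$, stop and declare failure. Otherwise, if some $B\subseteq x$ is heavy for $(r,\rho)$, pick one and branch on all $2^{|B|}$ assignments to it. If there is no such $B$, make $\rho$ a leaf.

Failure requires a sequence of sets, each with an assignment and each heavy for the restriction built before it, whose union has some size $j>w$ and is contained in $x$. The sizes of the sets can be chosen in at most $2^j$ ways, the sets in at most $L^j$ ways, and the assignments in $2^j$ ways. The union is a pointer set, so a uniform $x$ contains it with probability $m^{-j}$. The probability that some tree fails is therefore at most
\begin{align*}
R\sum_{j>w}\beta^j\le2^w\cdot2\beta^{w+1}\le2\beta .
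\end{align*}
Similarly, the root of the tree for $r=1$ is a leaf except with probability at most $\sum_{j\ge1}(L/m)^j\le\beta$.

\emph{Step 3: Projection.} Let $\mathcal T$ be spanned by the functions $\omega\varphi\chi_B$ on $Y$, over all $r$, all $\varphi\in\mathcal E_r$, and all pointer sets with $|B|\le t-7w$. Then $\dim\mathcal T\le8^tm^{t-7w}$. Let $p_x$ be the orthogonal projection of $\chi_x$ onto $\mathcal T$. The $m^t$ functions $\chi_x$ are orthonormal, so Bessel's inequality gives $\sum_x\|p_x\|_2^2\le\dim\mathcal T$. By Markov's inequality,
\begin{align}\label{eq:small}
\|p_x\|_2\le m^{-2w}
\end{align}
except with probability at most $8^tm^{-3w}\le1/t$.

The exceptional events in Steps 2 and 3 have total probability at most $3\beta+1/t\le\delta$. Fix an $x$ outside them, and define the linear functional
\begin{align}
\Lambda(g)=\E_y\big[g(y)\,D(y_x)\,\big(1-\chi_x(y)p_x(y)\big)\big].
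\end{align}

\emph{Step 4: Dead restrictions.} Let $\rho$ be a dead restriction lying in $x$ with $|\rho|\le w$, and let $\varphi\in\mathcal E_r$. By Lemma \ref{lem:density}(c), the function $\omega\varphi\one_\rho D(y_x)\chi_x$ belongs to $\mathcal T$. Moreover, $1-\chi_xp_x=\chi_x(\chi_x-p_x)$, and $\chi_x-p_x$ is orthogonal to $\mathcal T$. Hence
\begin{align}\label{eq:dead}
\Lambda(\omega\varphi\one_\rho)=0 .
\end{align}

\emph{Step 5: Live leaves.} Let $\rho$ be a live leaf of the tree for $r$, let $\varphi\in\mathcal E_r$ be nonnegative, and put $g=\omega\varphi\one_\rho$. On the support of $g$ we have $D(y_x)=\sum_SD_\rho(S)\chi_{x_S}(y)$, where $S$ ranges over the sets of rows not used by $\rho$ and $x_S=\{(e,x_e)\mid e\in S\}$. None of the sets $x_S$ is heavy, and $\hat g(\emptyset)=\|g\|_1$. Lemma \ref{lem:density}(b) now gives
\begin{align*}
\E[gD(y_x)]&\ge D_\rho(\emptyset)\|g\|_1\Big(1-\sum_{j\ge1}\tbinom tj(2\theta)^j\Big)\\
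&\ge(2-e^{1/4})\|g\|_1\ge\tfrac12\|g\|_1 .
\end{align*}
By (\ref{eq:flat}), (\ref{eq:small}) and $m^w\ge16^t$,
\begin{align*}
|\E[gD(y_x)\chi_xp_x]|\le2^t\sqrt K\,m^{-2w}\|g\|_1\le\tfrac14\|g\|_1 .
\end{align*}
Together these show that
\begin{align}\label{eq:live}
\Lambda(\omega\varphi\one_\rho)\ge\tfrac14\|\omega\varphi\one_\rho\|_1 .
\end{align}

\emph{Step 6: The weights.} The root of the first tree is a live leaf, so (\ref{eq:live}) with $\varphi=1$ gives $\Lambda(\omega)>0$. For $y\in Y_0$, set
\begin{align*}
\lambda(y)=\frac{\omega(y)D(y_x)\big(1-\chi_x(y)p_x(y)\big)}{|Y|\,\Lambda(\omega)} .
\end{align*}
Then $\sum_y\lambda(y)\varphi(y)=\Lambda(\omega\varphi)/\Lambda(\omega)$ for every function $\varphi$ on $Y_0$. In particular, the weights sum to $1$.

The leaves of the tree for $r$ partition $Y$, and each is live or dead. Summing (\ref{eq:dead}) and (\ref{eq:live}) over them shows that $\sum_y\lambda(y)\varphi(y)\ge0$ for every nonnegative $\varphi\in\mathcal E_r$. So every affine inequality that is valid on the polytope $\conv\psi_r(Y_0)$ holds at $\sum_y\lambda(y)\psi_r(y)$, which proves (\ref{eq:hull}).

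Finally, if $u^+_c(x)=1$, then by Lemma \ref{lem:density}(a) the function $1-u^-_c$ is a sum of four indicators of dead restrictions of size $3$ lying in $x$. Equation (\ref{eq:dead}) with $\varphi=1$ proves (\ref{eq:exact}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $Y_0=\{y\mid\bu^-(y)\in\mathcal N\}$. If $|Y_0|<2^{-t}|Y|$, the error is at least $(1-2^{-t})/2\ge(1-\delta)/2$. Otherwise, choose a witness $\bh(y)$ in (\ref{eq:lift}) for each $y\in Y_0$. Apply Theorem \ref{thm:signed} to the $R$ maps $A_r(\bu^-(y),\bh(y))$ and to the $d$ maps $u^-_c(y)$, the latter padded with zeros. This is allowed because $R+d\le2^w$ for large $t$. For each $x$ that admits weights $\lambda$, put
\begin{align*}
(\bar\bu,\bar\bh)=\sum_{y\in Y_0}\lambda(y)\big(\bu^-(y),\bh(y)\big).
\end{align*}
Affine maps commute with this combination, so $A_0(\bar\bu,\bar\bh)=0$. By (\ref{eq:hull}) and convexity, $A_r(\bar\bu,\bar\bh)\in\mathcal C_r$ for all $r$, and $\bar\bu\in[0,1]^d$. Thus $\bar\bu\in\mathcal N$. By (\ref{eq:exact}) we have $\bu^+(x)\le\bar\bu$, and monotonicity gives $\bu^+(x)\in\mathcal N$. The classifier therefore errs on $\bu^+(x)$ for at least a $1-\delta$ fraction of $x$. The statement about networks follows from Remark \ref{rem:models}.
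\end{IEEEproof}

\begin{remark}
The case $k=1$ answers the question of \cite{op,hrubes} in both of its usual forms.
\begin{itemize}
\item Any downward closed polyhedron that contains $f^{-1}(0)$ and avoids $f^{-1}(1)$ needs $2^{\Omega(d^{1/13})}$ inequalities, even with auxiliary variables. The substitution $\bu\mapsto\one-\bu$ gives the same bound for upward closed polyhedra that contain the ones and avoid the zeros of the monotone function $f^*(\bu)=1-f(\one-\bu)$. Taking an upward closure costs only $d$ inequalities, so $f^*$ has monotone separation complexity $2^{\Omega(d^{1/13})}$. Up to polynomial factors, this measure is the size of a weak monotone linear programming gate \cite{op,hrubes,part}. The same substitution carries Theorem \ref{thm:main} over to monotone concave models.
\item The matrix $M(x,y)=\sum_cu^+_c(x)(1-u^-_c(y))$ has entries at least $1$ and nonnegative rank at most $d$. Yet for large $t$ and \emph{every} $0<\epsilon\le1$, the matrix with entries $M(x,y)-\epsilon$ has nonnegative rank above $2^w$. Suppose instead that $M(x,y)-\epsilon=\sum_{r\le2^w}a_r(x)\psi_r(y)$ with nonnegative factors. Apply Theorem \ref{thm:signed} with $Y_0=Y$ and sum against $\lambda$. The left side gives $-\epsilon$ and the right side is nonnegative, a contradiction. In statistical terms, removing any positive amount of uniform noise from this latent class model with $d$ classes raises the number of classes required to $2^{\Omega(d^{1/13})}$.
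\end{itemize}
\end{remark}

\section{Separation Example}

To show that the cost comes from imposing the two constraints together, we build small networks for the same rule $f$ by standard circuit simulations. Start from a Boolean circuit for $f$ with $s=d^{O(1)}$ gates, each a NOT or a two-input AND.

First, consider convexity alone. Represent each wire by a pair $(p,\bar p)$ that equals its value and its negation on Boolean inputs. An input wire is $(u_c,1-u_c)$, a NOT gate swaps the pair, and the AND of $(p,\bar p)$ and $(q,\bar q)$ is
\begin{align*}
\big(\relu(p+q-1),~\bar p+\relu(p+\bar q-1)\big).
\end{align*}
Earlier neurons enter only with nonnegative coefficients. The output wire minus $1/2$ is thus a network $\Phi$ of the form (\ref{eq:icnn}), with at most $2s$ neurons, that classifies every Boolean input correctly. Since $\Phi$ is Lipschitz, both $\Phi+\kappa\sum_cu_c$ and $\kappa\sum_cu_c$ are nondecreasing for large $\kappa$. So two small monotone input convex networks, run side by side and subtracted at the output, also solve the task.

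Next, consider monotonicity alone. The Lov\'asz extension \cite{lovasz}
\begin{align*}
F(\bu)=\int_0^1f(\one[\bu>\tau])\,\mathrm d\tau
\end{align*}
is nondecreasing on $[0,1]^d$ and agrees with $f$ on Boolean inputs. To compute it, sort the coordinates as $\tau_1\ge\cdots\ge\tau_d$ with $O(d^2)$ minima and maxima. Put $\tau_0=1$, $\tau_{d+1}=0$ and $\Delta_j=\tau_j-\tau_{j+1}$. Then
\begin{align*}
\min\{\Delta_j,\relu(u_c-\tau_{j+1})\}=\Delta_j\one[u_c>\tau_{j+1}].
\end{align*}
Running the circuit on these values, with AND as the minimum and NOT as $p\mapsto\Delta_j-p$, produces $\Delta_jf(\one[\bu>\tau_{j+1}])$. The sum over $j=0,\ldots,d$ is $F(\bu)$. Each minimum or maximum takes $O(1)$ ReLU neurons, so $F-1/2$ is a nondecreasing ReLU network with $O(d^2+ds)$ neurons that makes no error. Table \ref{tab:sizes} collects the sizes.

\begin{table}[t!]
\centering
\caption{Network Sizes for the Distribution $\mathcal D$}\label{tab:sizes}
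\begin{tabular}{|l|c|c|}
\hline
\textbf{Network} & \textbf{Error} & \textbf{Neurons}\\
\hline
Input convex & $0$ & $d^{O(1)}$\\
\hline
Monotone as a function & $0$ & $d^{O(1)}$\\
\hline
Monotone and input convex & $\le0.49$ & $2^{\Omega(d^{1/13})}$\\
\hline
Difference of two such networks & $0$ & $d^{O(1)}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

This paper showed that requiring a classifier to be both monotone and convex can raise its size from polynomial to $2^{\Omega(d^{1/13})}$, even if it only has to beat random guessing by a constant. The bound holds for every depth, all real weights and all convex activations. Its linear case resolves the explicit lower bound problem for monotone separation by linear programs. The exponent $1/13$ has not been optimized. The argument does not cover semidefinite constraints of large dimension, or layers that pass on the minimizer of a program in place of its value. Extending it to semidefinite programs, and to other rules such as the existence of a perfect matching, is left for future work.

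\begin{thebibliography}{99}

\bibitem{dugas} C. Dugas, Y. Bengio, F. B\'elisle, C. Nadeau, and R. Garcia, ``Incorporating functional knowledge in neural networks,'' \emph{J. Mach. Learn. Res.}, vol. 10, 2009.

\bibitem{gupta} M. Gupta, D. Bahri, A. Cotter, and K. Canini, ``Diminishing returns shape constraints for interpretability and regularization,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{amos} B. Amos, L. Xu, and J. Z. Kolter, ``Input convex neural networks,'' in \emph{Proc. ICML}, 2017.

\bibitem{agrawal} A. Agrawal, B. Amos, S. Barratt, S. Boyd, S. Diamond, and J. Z. Kolter, ``Differentiable convex optimization layers,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{pudlak} P. Pudl\'ak, ``Lower bounds for resolution and cutting plane proofs and monotone computations,'' \emph{J. Symb. Log.}, vol. 62, no. 3, 1997.

\bibitem{mikulincer} D. Mikulincer and D. Reichman, ``Size and depth of monotone neural networks: Interpolation and approximation,'' in \emph{Proc. NeurIPS}, 2022.

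\bibitem{op} M. de Oliveira Oliveira and P. Pudl\'ak, ``Representations of monotone Boolean functions by linear programs,'' \emph{ACM Trans. Comput. Theory}, vol. 11, no. 4, 2019.

\bibitem{hertrich} C. Hertrich and G. Loho, ``Neural networks and (virtual) extended formulations,'' arXiv:2411.03006, 2024.

\bibitem{clrs} S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, ``Approximate constraint satisfaction requires large LP relaxations,'' \emph{J. ACM}, vol. 63, no. 4, 2016.

\bibitem{kmr} P. K. Kothari, R. Meka, and P. Raghavendra, ``Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs,'' in \emph{Proc. STOC}, 2017.

\bibitem{bounded} ``Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence,'' arXiv:2612.35578, 2026.

\bibitem{sheshadri} K. Sheshadri, ``Exponential lower bounds for DAG-like Lov\'asz--Schrijver proofs with squares,'' arXiv:2607.23471, 2026.

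\bibitem{hrubes} P. Hrube\v{s}, ``On $\epsilon$-sensitive monotone computations,'' \emph{Comput. Complexity}, vol. 29, 2020.

\bibitem{part} F. Part, ``Nonnegative rank bounds for the algebraic monotone calculus,'' arXiv:2611.01055, 2026.

\bibitem{gkrs} M. G\"o\"os, P. Kamath, R. Robere, and D. Sokolov, ``Adventures in monotone complexity and TFNP,'' in \emph{Proc. ITCS}, 2019.

\bibitem{grigoriev} D. Grigoriev, ``Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity,'' \emph{Theor. Comput. Sci.}, vol. 259, 2001.

\bibitem{schoenebeck} G. Schoenebeck, ``Linear level Lasserre lower bounds for certain $k$-CSPs,'' in \emph{Proc. FOCS}, 2008.

\bibitem{razborov} A. A. Razborov, ``Applications of matrix methods to the theory of lower bounds in computational complexity,'' \emph{Combinatorica}, vol. 10, no. 1, 1990.

\bibitem{rprc} R. Robere, T. Pitassi, B. Rossman, and S. A. Cook, ``Exponential lower bounds for monotone span programs,'' in \emph{Proc. FOCS}, 2016.

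\bibitem{forster} J. Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 65, no. 4, 2002.

\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{lt} J. Lindenstrauss and L. Tzafriri, \emph{Classical Banach Spaces I}. Springer, 1977.

\bibitem{morgenstern} M. Morgenstern, ``Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$,'' \emph{J. Combin. Theory Ser. B}, vol. 62, no. 1, 1994.

\bibitem{hklm} M. Hopkins, D. Kane, S. Lovett, and G. Mahajan, ``Point location and active learning: Learning partitions almost optimally,'' in \emph{Proc. FOCS}, 2020.

\bibitem{dkt} I. Diakonikolas, D. Kane, and C. Tzamos, ``Forster decomposition and learning halfspaces with noise,'' in \emph{Proc. NeurIPS}, 2021.

\bibitem{lovasz} L. Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

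\end{thebibliography}

\end{document}
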